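# Recovery Thresholds for Multivariate Spatial-Temporal Data with Nugget Effects White to Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factor model of Chen, Yun, Chen and Yao (2020), $p$ variables are recorded at $n$ stations over $T$ periods, and the nugget effect is uncorrelated across stations. Their rate for the variable loading space does not improve with $n$. We ask how much can be gained when the nugget is white to a higher, but finite, order $k$.

Suppose first that any $k$ stations have exactly independent standard Gaussian nuggets. For fixed $n$, independent Gaussian factors and $p$ proportional to $T$, we find the sharp threshold for nontrivial recovery. It is the threshold of the best $k$ stations alone. Below it, no estimator or predictor beats a trivial one in the worst case, however many other stations there are.

Suppose next that the nugget has the joint moments of an independent Gaussian array up to order $k\ge4$. For smooth spatial loadings and $n,p,T\to\infty$, we find the order of the weakest recoverable signal. Above this order, a pooled estimator improves the original rate by a factor of at least $\sqrt n$. Below it, nothing can be learned even with one factor, provided that the effective dimension of the nugget diverges.

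## 1 Introduction

Monitoring networks record many variables at many stations over long periods. Chen, Yun, Chen and Yao (2020), CYCY below, describe such data by a low-rank signal plus a nugget effect, that is, a noise uncorrelated between stations. When the variable loadings have squared norm of order $p^{1-\gamma}$, they obtain the rate $p^\gamma T^{-1/2}$ for the loading space, under the condition $p^\gamma=o(\sqrt T)$. They point out that the number of stations does not enter this rate.

If the stations have jointly independent Gaussian nuggets, pooling them clearly helps. But uncorrelatedness concerns two stations at a time, and a moment condition of order $k$ concerns at most $k$. It is not clear how much of the gain from pooling survives under conditions of this kind.

In this paper, we show that the loss can be severe, and we locate the resulting thresholds. Consider one factor with constant spatial loading and variable loadings of squared norm $\theta$, and let $p/T\to y$. With $n$ independent stations, the recovery threshold is $n\theta=\sqrt y$. If only every $k$ stations are independent, we show that it is
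$$k\theta=\sqrt y\qquad\text{for every fixed } n\ge k.$$
The reason is that the nugget can contain decoys, which are independent copies of the signal. The rest of the nugget can be adjusted so that the decoys leave no trace on any $k$ stations. In the whole network the signal may be conspicuous, but it cannot be told from the decoys.

### 1.1 Related works

Splitting the stations to remove the nugget is due to Huang, Yao and Zhang (2016). Fan, Liao and Wang (2016) and Chen, Xia, Cai and Fan (2020) project the data on smooth functions of covariates. Our pooled estimator combines these two ideas. Han, Chen, Yang and Zhang (2024) give sharper rates for tensor factor models, with lower bounds based on independent Gaussian noise. Recent theory for weak factors, such as Choi and Yuan (2024), assumes independence or a bound on the spectral norm of the noise. Our results show that moment conditions of a fixed order cannot replace such assumptions, whatever the estimator.

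For independent noise, the threshold phenomenon goes back to Baik, Ben Arous and Péché (2005) and Onatski, Moreira and Hallin (2013). Yang, Sen and Lu (2026) treat several views. Our weights in Section 3.1 are modeled on the weighted PCA of Hong, Fessler and Balzano (2018). Banerjee and Ma (2018), following Janson (1995), expand the likelihood ratio of a spiked matrix in signed cycles. We extend their statistics to several stations and use them to cancel the likelihood ratio.

Limited independence is known to permit atypical global behavior (Alon and Nussboim, 2008). Benjamini, Gurel-Gurevich and Peled (2012) relate it to linear programming duality and the moment problem. Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018) repair almost $k$-wise independent bits, and our auxiliary Lemmas A.5 and A.7 are repairs of that type. Moment matching is used against restricted classes of algorithms by d'Orsi, Kothari, Novikov and Steurer (2020) and Hsieh et al. (2026). Our lower bounds apply to all estimators.

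### 1.2 Contribution

Theorem 5.5 gives the sharp threshold for a fixed network with $k$-wise independent Gaussian nuggets and any fixed numbers of Gaussian factors. Theorem 5.6 improves the rate and the condition of CYCY for nuggets white to order $k\ge4$. Theorem 5.7 shows, with one factor, that the order of the new condition cannot be improved. To our knowledge, neither threshold was known.

### 1.3 Notation and Organization

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, and TV for total variation distance. The column space of $B$ is $\mathcal M(B)$, and $P_B$ is the projection on it. For $r$-dimensional spaces, $\mathcal D^2(\hat B,B)=1-\operatorname{tr}(P_{\hat B}P_B)/r$.

Section 2 gives the model and Section 3 the estimators. Section 4 links estimation to prediction. Section 5 states the results and Section 6 concludes. All proofs are in the Appendix.

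## 2 Model

At stations $s_1,\dots,s_n$ and times $t\le T$ we observe
$$y_t(s_i)=\xi_t(s_i)+\varepsilon_t(s_i)\in\mathbb R^p,\qquad \xi_t(s)=BX_t^\top a(s).$$
Here $B\in\mathbb R^{p\times r}$ holds the variable loadings, $a(s)\in\mathbb R^d$ the spatial loadings, and $X_t\in\mathbb R^{d\times r}$ the factors. Stacking the stations as rows gives $Y_t=AX_tB^\top+E_t$. The nugget is independent of the factors, and $d,r,k$ are fixed.

The *reference law* makes all the vectors $\varepsilon_t(s_i)$ independent, with $\varepsilon_t(s_i)\sim N(0,\Sigma_i)$. We consider two orders of agreement with it.

- **(I$_k$) $k$-wise independence.** The complete nugget records of any $k$ stations have the same joint law as under the reference law.
- **(W$_k$) Whiteness to order $k$.** All joint moments of order at most $k$ of the $npT$ nugget entries equal those under the reference law.

Clearly (I$_k$) implies (W$_k$). For $k\ge2$, both imply conditions (3) and (4) of CYCY. As in CYCY, no further condition is placed on the joint law of the whole array.

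## 3 Estimation

### 3.1 A scan over subnetworks

Let $\mathcal W$ be the set of symmetric $n\times n$ matrices $0\preceq W\preceq I$ that vanish outside some $k\times k$ principal block. Put
$$\hat M_W=\frac1T\sum_tY_t^\top WY_t .$$
Let $e(W)$ be the expectation of $\lambda_1(\hat M_W)$ when the data are independent $N(0,1)$ variables. Choose $\hat W\in\mathcal W$ to maximize $\lambda_1(\hat M_W)-e(W)$. The *scan estimator* $\hat u$ is a leading unit eigenvector of $\hat M_{\hat W}$. It requires no knowledge of $A$.

### 3.2 Pooled cross-covariances

Divide $[0,1]^2$ into $J$ equal squares. Split the stations in each square $c$ into two groups of equal size $n_c$, dropping one station if necessary and ignoring squares with $n_c=0$. Let $\bar y_{lct}$ be $n_c^{-1/2}$ times the sum of $y_t(s_i)$ over group $l\in\{1,2\}$. The *pooled estimator* $\hat B$ consists of the $r$ leading eigenvectors of
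$$\hat M=\frac1T\sum_{c,t}\left(\bar y_{1ct}\bar y_{2ct}^\top+\bar y_{2ct}\bar y_{1ct}^\top\right).$$

## 4 Prediction

Call a sequence of model classes *unlearnable* if
$$\sup_{\hat u}\ \inf_{\text{model}}\ \mathbb E\|P_B\hat u\|^2\to0,$$
where $\hat u$ ranges over all, possibly randomized, estimators of unit length. Every estimator of $\mathcal M(B)$ then has worst-case $\mathbb E\mathcal D^2\to1$, as is seen by drawing $\hat u$ uniformly from the estimated space.

With Gaussian factors, prediction fails as well. Let $\hat\xi$ predict $\xi=\xi_t(s_0)$, at any time and any site with $a(s_0)\ne0$, and let $\hat u$ be its direction. Then $\|\hat\xi-\xi\|^2\ge\|\xi\|^2(1-\|P_B\hat u\|^2)$. Since $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$,
$$\frac{\mathbb E\|\hat\xi-\xi\|^2}{\mathbb E\|\xi\|^2}\ge1-\left(3\,\mathbb E\|P_B\hat u\|^2\right)^{1/2}.$$
So in an unlearnable class, no kriging or forecasting method has a smaller limiting worst-case relative error than the predictor zero.

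## 5 Asymptotic properties

The first assumption describes a fixed network with weak loadings, corresponding to $\gamma=1$.

**Assumption 5.1 (Fixed network).** The number $n\ge k$ and the matrix $A$ are fixed, and $p/T\to y\in(0,\infty)$. The entries of $X_1,X_2,\dots$ are independent $N(0,1)$. The matrix $B^\top B=\operatorname{diag}(\theta_1,\dots,\theta_r)$ is fixed, with $\theta_1\ge\dots\ge\theta_r>0$. The nugget satisfies (I$_k$) with $\Sigma_i=I_p$.

The next three describe a growing network, with $n,p,T\to\infty$ at arbitrary relative speeds. Fix $c_0\ge8$, $\gamma\in[0,1]$ and $\kappa\in(0,1]$.

**Assumption 5.2 (Nugget).** Condition (W$_k$) holds with $k\ge4$. The diagonal entries of $\Sigma_i$ are at most one, and $\|\Sigma_i\|\le p/q$ for an integer $q\in[1,p]$, which may vary.

We call $q$ the effective dimension. The case $q=1$ is the entrywise bound of CYCY, and $q=p$ is a bounded spectral norm.

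**Assumption 5.3 (Loadings).** The eigenvalues of $p^{\gamma-1}B^\top B$ lie in $[1/c_0,c_0]$. The stations lie in $[0,1]^2$ and $\lambda_d(A^\top A)\ge n/c_0$. Moreover, $\|a(s)\|\le c_0$ and $\|a(s)-a(s')\|\le c_0\|s-s'\|^\kappa$.

**Assumption 5.4 (Factors).** We have $\mathbb E\|X_t\|^2\le c_0$, and $\lambda_r(T^{-1}\sum_tX_t^\top X_t)\ge1/c_0$ with probability at least $1-c_0/T$.

Let $C=AA^\top$. For a set $I$ of stations, let $C_I$ be $C$ with the entries outside $I\times I$ set to zero. Define
$$w_k=\theta_1\max_{|I|=k}\|C_I\|_F .$$

**Theorem 5.5.** *Let Assumption 5.1 hold.*

*(i) If $w_k>\sqrt y$, there is $c>0$ such that the scan estimator satisfies $\mathbb P(\|P_B\hat u\|\ge c)\to1$, uniformly over $B$ and the nugget law.*

*(ii) If $w_k<\sqrt y$, the class is unlearnable, even when $a(\cdot)$ and $\theta_1,\dots,\theta_r$ are known.*

Taking $k=n$ gives the threshold for independent stations. Hence a $k$-wise independent network has exactly the threshold of its best $k$ stations.

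For $d=1$ and $a\equiv1$ we have $w_k=k\theta_1$ for every $n$. By a diagonal argument, (ii) then also holds when $n\to\infty$ slowly enough. That example satisfies all of Assumptions 5.1–5.6 of CYCY.

Stations do help once they are numerous enough. Define
$$\beta_k=\min\left\{(q\wedge T)^{1/(2\lfloor k/4\rfloor)},\ (qT)^{1/(2\lfloor k/2\rfloor)}\right\},\qquad \rho_k=\min\left\{T,\ \frac{\sqrt{qT}}{\beta_k}\right\}.$$

**Theorem 5.6.** *Let Assumptions 5.2–5.4 hold, and let $J$ be a sufficiently large constant. If $p^\gamma=o(n\rho_k)$, then, uniformly over the class, the pooled estimator satisfies*
$$\mathcal D(\hat B,B)=O_p\left(\sqrt{\frac{p^\gamma}{nT}}+\frac{p^\gamma}{n\sqrt{qT}}\right).$$

This is smaller than the rate of CYCY by a factor of at least $\sqrt n$. It is the optimal rate for independent Gaussian nuggets. Indeed, the class contains the spiked covariance model with $T$ observations, dimension $q\vee2$ and spike $\lambda\asymp nqp^{-\gamma}$ (Appendix A.4). The minimax error in that model has order $1\wedge\{q(1+\lambda)/(T\lambda^2)\}^{1/2}$ (Cai, Ma and Wu, 2013).

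**Theorem 5.7.** *Consider the class given by Assumptions 5.2–5.4 with $d=r=1$, $a\equiv1$ and independent $N(0,1)$ factors. Suppose that $q\to\infty$ and $p^\gamma/(n\rho_k)\to\infty$.*

*(i) The class is unlearnable.*

*(ii) There is a function $n_0$ such that, if also $n\ge n_0(q,T,k)$, the subclass satisfying (I$_k$) is unlearnable.*

For bounded $q$, the spiked covariance bound already rules out consistency unless $p^\gamma=o(n\rho_k)$. The first few thresholds are as follows.

| Order of whiteness $k$ | $\sqrt{qT}/\beta_k$ |
|---|---|
| 4 or 5 | $(q\vee T)^{1/2}$ |
| 6 or 7 | $\max\{(q\vee T)^{1/2},(qT)^{1/3}\}$ |
| 8 or 9 | $(q\vee T)^{1/2}(q\wedge T)^{1/4}$ |

For example, let $q=p\asymp T$. The threshold is then
$$np^{1-\gamma}\asymp p^{1/\lfloor k/2\rfloor},$$
whereas independent nuggets need only $np^{1-\gamma}\to\infty$. No finite $k$ closes this gap. The transition is also abrupt: the error is polynomially small above the threshold and tends to one below it.

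## 6 Summary

The rate of CYCY can be improved by pooling stations, but only above a threshold set by the order to which the nugget is white. Under (W$_k$) we have determined the order of this threshold. Under (I$_k$) we have determined its exact value for fixed networks and its order for very large ones.

We have not determined the threshold under (I$_k$) for intermediate $n$, and our $n_0$ is not explicit. The behavior at the thresholds themselves is also left open. Finally, our lower bounds use the freedom, present in CYCY, that the whole nugget array need not be independent over time.

## Appendix A: Proofs

Symbols introduced in a subsection are local to it. Throughout, $G$ denotes an array of independent $N(0,1)$ variables. Both lower bounds rest on the following observation.

**Lemma A.1.** *Give $B$ a prior under which independent draws satisfy $\|\sum_{\ell=0}^RP_{B_\ell}\|\to1$ in probability. Let $S_1,\dots,S_R$ be independent copies of the resulting signal array, and let $Z$ be independent of them. Suppose the nugget is independent of $B$ and its law is within $\eta$ in TV of the law of $S_1+\dots+S_R+Z$. Then, uniformly over estimators,*
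$$\mathbb E\|P_B\hat u\|^2\le\frac1{R+1}+\eta+o(1).$$

*Proof.* At a cost of $\eta$, the data are $S_0+\dots+S_R+Z$, where $S_0$ is the signal. By symmetry, $\mathbb E\|P_{B_\ell}\hat u\|^2$ does not depend on $\ell$. The sum of these $R+1$ numbers is at most $\mathbb E\|\sum_\ell P_{B_\ell}\|=1+o(1)$. ∎

### A.1 Hiding decoys from every $k$ stations

Assume $w_k<\sqrt y$ and fix $R$. Draw $B=O\operatorname{diag}(\theta_1,\dots,\theta_r)^{1/2}$, with $O$ a uniformly distributed orthonormal frame.

Index arrays by variable $v$ and time $t$, with entries $z_{vt}\in\mathbb R^n$. A subscript $I$ restricts an array to the stations in $I$. Let $\Gamma$ be the law of $G$. The sum $S$ of $R$ decoys has entries
$$S_{vt}=p^{-1/2}\sum_{a=1}^{Rr}\sqrt{\theta_a}\,u_{va}\,x_{ta}.$$
Here the list $\theta_1,\dots,\theta_r$ is repeated $R$ times, the $x_{ta}$ are independent $N(0,C)$, and $U=(u_{va})=\sqrt p\,(O_1,\dots,O_R)$. In probability,
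$$p^{-1}U^\top U\to \mathrm{Id},\qquad H:=\Big(T^{-1}\sum_tx_{ta}^\top C_Ix_{tb}\Big)_{a,b}\to\|C_I\|_F^2\,\mathrm{Id}.\tag{1}$$

Polar decomposition of each block couples $U$ with a standard Gaussian matrix $G_0$ so that $\mathbb E(G_0\mid U)=c_pU$, where $c_p\to1$. By Jensen's inequality, the entries of $U$ have bounded moments of every order, and for every matrix $F$,
$$\mathbb E\exp\langle F,U\rangle\le\exp\{\|F\|_F^2/(2c_p^2)\}.\tag{2}$$

Define $f_{1,I}(z)=(2p)^{-1}\sum_{v,t}(z_{vt}^\top C_Iz_{vt}-\operatorname{tr}C_I)$. For $j\ge2$, define
$$f_{j,I}(z)=\frac1{2jp^j}\sum\ \prod_{l=1}^jz_{v_lt_l}^\top C_I\,z_{v_{l+1}t_l},$$
where the sum is over distinct $v_1,\dots,v_j$ and distinct $t_1,\dots,t_j$, with $v_{j+1}=v_1$. Each term corresponds to a cycle of length $2j$ in the complete bipartite graph on variables and times. Each cycle occurs $2j$ times.

For a fixed integer $D$, put
$$\vartheta_j=\sum_a\theta_a^j,\qquad\tau_I=\frac{\|C_I\|_F^2}{y},\qquad h_I=\sum_{j\le D}\vartheta_jf_{j,I},\qquad\sigma_I^2=\sum_{j\le D}\frac{\vartheta_j^2\tau_I^j}{2j}.$$
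We write $h$ and $\sigma^2$ when $I$ is the whole network.

**Lemma A.2.** *Let $G'$ agree with $G$ on $I$ and be an independent copy elsewhere.*

*(a) The variables $h_I(G)$, $(h-h_I)(G)$ and $(h-h_I)(G')$ converge jointly to independent centered normals with variances $\sigma_I^2$, $\sigma^2-\sigma_I^2$ and $\sigma^2-\sigma_I^2$.*

*(b) $h_I(S+G)-h_I(G)\to\sigma_I^2$ in probability.*

*Proof.* (a) Distinct cycles are orthogonal, and the product along a cycle has variance $\|C_I\|_F^{2j}$. Hence $\operatorname{Var}f_{j,I}\to\tau_I^j/(2j)$, and the same holds for $j=1$ by direct calculation. Also $\mathbb E(h\mid G_I)=h_I$. These facts give the covariances.

Expand any joint moment into cycles, treating a term of $f_1$ as a single edge. A product has nonzero mean only if each edge, and so each vertex, belongs to at least two of its cycles. A cycle with $2j$ vertices carries the weight $p^{-j}$. Thus only products in which each vertex belongs to exactly two cycles survive in the limit. Two cycles that share a vertex then share their edges at that vertex, so by connectedness they coincide. The limiting moments therefore obey Wick's formula.

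(b) Expand $f_{j,I}(S+G)$ by assigning $S$ or $G$ to each edge. In the term that uses only $S$, dropping the requirement of distinct indices costs $O(1/p)$ in $L^1$. With $\Theta=\operatorname{diag}(\theta_a)$, that term becomes
$$\frac{(T/p)^j}{2j}\operatorname{tr}\left(\Theta^{1/2}p^{-1}U^\top U\,\Theta^{1/2}H\right)^j,$$
which tends to $\vartheta_j\tau_I^j/(2j)$ by (1).

In a mixed term, the $e$ edges that use $G$ form paths, so they cover $\nu\ge e+1$ vertices. Two summands are orthogonal unless these edge sets coincide. There are $O(p^{4j-\nu})$ such pairs, and each contributes $O(p^{-2j}p^{-(2j-e)})$. The second moment is thus $O(p^{e-\nu})=O(1/p)$. The mixed term for $j=1$ also has variance $O(1/p)$. ∎

Let $\mathcal G$ be the event that both matrices in (1) are at most $1+\epsilon_p$ times their limits. Here $\epsilon_p\to0$ so slowly that $\mathbb P(\mathcal G)\to1$. Let $\Lambda$ be the density of $\mathbb P(\mathcal G,\ S_I+G_I\in\cdot\,)$ with respect to $\Gamma_I$.

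**Lemma A.3.** *If $|I|=k$, then*
$$\limsup\mathbb E_\Gamma\Lambda^2\le V_I:=\exp\sum_{j\ge1}\frac{\vartheta_j^2\tau_I^j}{2j}<\infty.$$

*Proof.* With primes denoting an independent copy, $\mathbb E_\Gamma\Lambda^2\le\mathbb E\,1_{\mathcal G'}\exp\langle S_I,S_I'\rangle$. Put $N_{ab}=\sum_t\langle x_{ta,I},x'_{tb,I}\rangle$, so that
$$\langle S_I,S_I'\rangle=p^{-1}\sum_{a,b}\sqrt{\theta_a\theta_b}\,(U^\top U')_{ab}N_{ab}.$$
On $\mathcal G'$, integrating over $U$ by (2) gives at most $\exp\{(1+o(1))\sum_{a,b}\theta_a\theta_bN_{ab}^2/(2p)\}$. Given the primed variables, the rows of $N$ are independent $N(0,TH')$. Integrating over them gives at most
$$\prod_{a,b}\{1-(1+o(1))\theta_a\theta_b\tau_I\}^{-1/2}.$$
Since $\theta_1^2\tau_I<1$, this tends to $V_I$. ∎

Now let $Z$ be independent of $S$, with $\Gamma$-density proportional to
$$\exp(-h-\sigma^2/2)\,1\{|h|\le b_p\}.$$
By Lemma A.2(a), we can let $b_p\to\infty$ so slowly that the normalizing constant tends to one. This single change of measure serves all subnetworks at once.

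**Lemma A.4.** *If $|I|=k$, then*
$$\limsup\mathrm{TV}\big(\mathrm{law}(S_I+Z_I),\Gamma_I\big)\le V_I^{3/2}\big(V_I-e^{\sigma_I^2}\big)^{1/2}.$$

*Proof.* Put $L(x)=\exp(x-\sigma_I^2/2)$ and let $\zeta\sim N(0,\sigma_I^2)$. Take continuous, compactly supported functions $\psi$ and $\chi$ with
$$0\le\psi\le1/L,\qquad0\le\chi(x)\le\exp\{-x-(\sigma^2-\sigma_I^2)/2\}.$$
The density of $Z$ is at least $(1-o(1))\,\psi(h_I+\sigma_I^2)\,\chi(h-h_I)$.

By Lemma A.2(a), $\mathbb E\{\chi(h-h_I)\mid G_I\}$ converges in $L^2$ to $\bar\chi$, the mean of $\chi$ under $N(0,\sigma^2-\sigma_I^2)$. Using Lemma A.2(b) as well, we obtain, uniformly over events $\mathcal A$,
$$\begin{aligned}\mathbb P(S_I+Z_I\in\mathcal A)&\ge\bar\chi\,\mathbb E\big[1_{\mathcal A}(S_I+G_I)\,\psi(h_I(S+G))\big]-o(1)\\&\ge\bar\chi\,\mathbb E_\Gamma\big[1_{\mathcal A}\Lambda\psi(h_I)\big]-o(1).\end{aligned}$$

Let $\phi=\min(L,b)$, with $b$ so large that $\phi=L$ on the support of $\psi$. The last expectation is at least
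$$\Gamma_I(\mathcal A)-\mathbb E_\Gamma(1-L\psi)(h_I)-\|\psi(h_I)\|_{L^2}\,\|\Lambda-\phi(h_I)\|_{L^2}.$$
Here $\limsup\|\psi(h_I)\|_{L^2}^2\le e^{3\sigma_I^2}\le V_I^3$. Lemma A.2 gives $\mathbb E_\Gamma\Lambda\phi(h_I)\to\mathbb E\phi(\zeta+\sigma_I^2)=\mathbb E(\phi L)(\zeta)$. So, by Lemma A.3,
$$\limsup\|\Lambda-\phi(h_I)\|_{L^2}^2\le V_I-e^{\sigma_I^2}+\mathbb E(L-\phi)^2(\zeta).$$
Let $b\to\infty$. Then let $\psi$ and $\chi$ increase to their upper bounds, so that $\mathbb E(1-L\psi)(\zeta)\to0$ and $\bar\chi\to1$. ∎

It remains to make the marginals exact. The cost must not depend on $p$ or $T$.

**Lemma A.5.** *Let $\mu$ be a product of $n$ probability measures on Euclidean spaces, and let $P\ll\mu$. Suppose that $\mathrm{TV}(P_I,\mu_I)\le\delta$ for all $|I|=k$, where $0<\delta<1$. Then there is a law $Q$ with $Q_I=\mu_I$ for all $|I|=k$ and $\mathrm{TV}(P,Q)\le c_n/\log(1/\delta)$. The constant $c_n$ depends only on $n$.*

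*Proof.* Average $dP/d\mu$ over a fine finite product partition. This changes $P$ arbitrarily little and preserves the hypothesis. A law on the cells can be lifted by using $\mu$ within each cell. So we may assume that the spaces are finite.

By the minimax theorem and linear programming duality, the least value of $\mathrm{TV}(P,Q)$ is the largest value of $\mathbb E_P\phi-\mathbb E_\mu f$. Here $0\le\phi\le1$, $f\ge\phi$, and $f$ is a sum of functions of $k$ coordinates. We may assume $\mathbb E_\mu f\le1$.

Write the Hoeffding decomposition
$$f=\sum_{|I|\le k}f_I,\qquad f_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\mathbb E_\mu(f\mid x_{I'}).$$
It has at most $N=2^n$ terms. Since $f\ge0$, we have $\mathbb E_\mu|f_I|\le N$. The function $\pi(b)=\sum_I\mu(|f_I|>b)$ therefore has integral at most $N^2$. Hence some $b\in[1,\delta^{-1/2}]$ satisfies $b\pi(b)\le2N^2/\log(1/\delta)$.

Let $\bar f$ be the sum of the $f_I$, each clipped to $[-b,b]$. Let $\mathcal B$ be the event that some term is clipped. Then
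$$\phi\le\bar f+2Nb\,1_{\mathcal B},\qquad\bar f\le f+Nb\,1_{\mathcal B}.$$
Moreover, $|\mathbb E_P\bar f-\mathbb E_\mu\bar f|\le2Nb\delta$ and $P(\mathcal B)\le\pi(b)+N\delta$. It follows that
$$\mathbb E_P\phi-\mathbb E_\mu f\le3Nb\pi(b)+4N^2\sqrt\delta.\qquad∎$$

**Proof of Theorem 5.5(ii).** As $D\to\infty$, $e^{\sigma_I^2}\to V_I$ for each of the finitely many sets $I$ of size $k$. Fix $\eta>0$ and take $D$ large. By Lemmas A.4 and A.5, for all large $p$ there is a nugget law that satisfies (I$_k$) and is within $\eta$ of the law of $S+Z$. Apply Lemma A.1. Since $R$ and $\eta$ are arbitrary, the class is unlearnable. ∎

### A.2 The scan estimator

**Proof of Theorem 5.5(i).** Let $I$ attain $w_k$, and let $\ell_j$ be the nonzero eigenvalues of $\theta_1C_I$. Then $\sum_j\ell_j^2>y$. Take $W=\theta_1C_I(\mathrm{Id}+\theta_1C_I)^{-1}$, whose nonzero eigenvalues are $\omega_j=\ell_j/(1+\ell_j)$.

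Compress $\hat M_W$ to the span of the first column of $B$ and $\mathcal M(B)^\perp$. By (I$_k$), the result has the law of $\begin{pmatrix}\alpha&\eta^\top\\\eta&N\end{pmatrix}$, where
$$\alpha=\frac1T\sum_j\omega_j(1+\ell_j)\|g_j\|^2,\qquad\eta=\frac1T\sum_j\omega_j\sqrt{1+\ell_j}\,G_jg_j,\qquad N=\frac1T\sum_j\omega_jG_jG_j^\top.$$
The $g_j\in\mathbb R^T$ and $G_j\in\mathbb R^{(p-r)\times T}$ are independent and standard Gaussian.

We use the following standard facts (Bai and Silverstein, 2010, Chapters 4 and 6). Let $s_*$ minimize
$$x(s)=\frac ys+\sum_j\frac{\omega_j}{1-\omega_js}\qquad\text{on }(0,1/\max_j\omega_j).$$
Then $\lambda_1(N)\to x(s_*)$, and likewise $e(W)\to x(s_*)$. For $s<s_*$, the resolvent $\mathcal R=(x(s)-N)^{-1}$ satisfies $T^{-1}\operatorname{tr}\mathcal R\to s$.

The Sherman–Morrison formula, applied to each column of $G_j$, gives $T^{-2}\operatorname{tr}G_j^\top\mathcal RG_j\to s/(1-\omega_js)$. Given the $G_j$, the quantity $\eta^\top\mathcal R\eta$ is a Gaussian quadratic form with variance $O_p(1/T)$. Therefore
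$$s\{\alpha+\eta^\top\mathcal R\eta-x(s)\}\to\sum_j\ell_jv_j(s)-y,\qquad v_j(s)=\frac{\omega_js}{1-\omega_js}.$$

Now $x'(s_*)=0$ says that $\sum_jv_j(s_*)^2=y$, while $v_j(1)=\ell_j$. Hence $s_*<1$ and $v_j(s_*)<\ell_j$. The limit above is thus positive at $s_*$, and so at some $s<s_*$. By the Schur complement criterion, $\lambda_1(\hat M_W)>x(s)$ with probability tending to one. Consequently $\lambda_1(\hat M_{\hat W})\ge e(\hat W)+c_1$ with probability tending to one, for some $c_1>0$.

For each $W\in\mathcal W$, Gaussian concentration gives $\lambda_1(T^{-1}\sum_tE_t^\top WE_t)-e(W)\to0$ in probability. This difference is Lipschitz in $W$ with an $O_p(1)$ constant, so the convergence is uniform on $\mathcal W$. Thus the compression of $\hat M_{\hat W}$ to $\mathcal M(B)^\perp$ has norm at most $e(\hat W)+o_p(1)$. It follows that
$$e(\hat W)+c_1\le\hat u^\top\hat M_{\hat W}\hat u\le e(\hat W)+o_p(1)+3\|\hat M_{\hat W}\|\,\|P_B\hat u\|.$$
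Finally, $\sup_W\|\hat M_W\|$ is below a constant with probability tending to one. Every probability bound above involves $k$ stations at a time and is invariant under rotations of $B$. This gives the uniformity. ∎

### A.3 The pooled estimator

**Proof of Theorem 5.6.** Divide the data by $\sqrt{p/q}$, so that $\Sigma_i\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma_i\le q$. Put $\lambda=nqp^{-\gamma}$ and $K=\lfloor k/2\rfloor$. The hypothesis becomes
$$q/T+\beta_k\sqrt{q/T}=o(\lambda).$$

*Signal and cross terms.* Define $\bar a_{lc}$ in the same way as $\bar y_{lct}$. By Assumption 5.3,
$$\Omega:=\sum_c(\bar a_{1c}\bar a_{2c}^\top+\bar a_{2c}\bar a_{1c}^\top)=A^\top A+O(nJ^{-\kappa/2}+J).$$
The signal part of $\hat M$ is $M_0=B(T^{-1}\sum_tX_t^\top\Omega X_t)B^\top$. For large $J$, it is positive semidefinite with $\lambda_r(M_0)\gtrsim\lambda$, with probability tending to one. The terms linear in the nugget have expected squared Frobenius norm $O(\lambda q/T)$, by (W$_2$).

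*Quadratic terms.* Each square contributes $\Delta/T$, where $\Delta=UV^\top+VU^\top$ and $U,V$ are its two pooled $p\times T$ nugget matrices. Let $Q_B$ be an orthonormal basis of $\mathcal M(B)$. By (W$_4$), $\mathbb E\|\Delta Q_B\|_F^2\lesssim qT$. We claim that
$$\|\Delta\|=O_p(q+\beta_k\sqrt{qT}).\tag{3}$$

If $q\le T$, set $N=\Delta$ and $N_+=UU^\top+VV^\top$. If $q>T$, set $N=U^\top U-\mathbb EU^\top U$ and $N_+=U^\top U+q\,\mathrm{Id}$. In both cases $\pm N\preceq N_+$. Under the reference law, in every fixed $L^s$ norm,
$$\|N\|\lesssim\sqrt{qT},\qquad\|N\|_F^2\lesssim(q\wedge T)\,qT,\qquad\operatorname{tr}N_+\lesssim qT.$$
For $q\le T$, the first bound follows from Gaussian concentration and Chevet's inequality $\mathbb E\|FGF'\|\le\|F\|\|F'\|_F+\|F\|_F\|F'\|$, applied conditionally on $V$. For $q>T$, it follows from Bernstein's inequality on a net of the unit sphere of $\mathbb R^T$. The other two bounds follow by computing means and using Gaussian hypercontractivity.

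By (W$_k$), polynomials of degree at most $2K$ have their reference expectations. For the even number $K'=2\lfloor k/4\rfloor$, this gives
$$\mathbb E\|N\|^{K'}\le\mathbb E\operatorname{tr}N^{K'}\lesssim(q\wedge T)(qT)^{K'/2}.$$
If $K$ is odd, evaluating the trace in an eigenbasis of $N$ also gives
$$\mathbb E\|N\|^K\le\mathbb E\operatorname{tr}(N_+N^{K-1})\lesssim(qT)^{(K+1)/2}.$$
If $K$ is even, the first entry attains the minimum that defines $\beta_k$. So in all cases $\|N\|=O_p(\beta_k\sqrt{qT})$. This proves (3) for $q\le T$. For $q>T$, apply it to both $U$ and $V$ and use $\|\Delta\|\le\|U\|^2+\|V\|^2$.

*Perturbation.* With $F=\hat M-M_0$, we have shown that
$$\|F\|=o_p(\lambda),\qquad\|FQ_B\|=O_p\big(\sqrt{\lambda q/T}+\sqrt{q/T}\big).$$
Let $\hat Q_\perp$ hold the last $p-r$ eigenvectors of $\hat M$. Their eigenvalues are at most $\|F\|$ in absolute value. Expanding $\hat Q_\perp^\top\hat MQ_B$ in two ways gives
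$$\{\lambda_r(M_0)-\|F\|\}\,\|\hat Q_\perp^\top Q_B\|\le\|FQ_B\|,$$
which yields the stated rate. ∎

### A.4 Hiding decoys from all moments of order $k$

Let $m=q\wedge T$, $M=q\vee T$, $K=\lfloor k/2\rfloor$ and $K_0=\lfloor K/2\rfloor$. After transposing if necessary, a *decoy of strength $\beta$* is
$$S_l=\sigma u_lx_l^\top,\qquad\sigma=\sqrt\beta\,(mM)^{-1/4},$$
where $u_l\in\mathbb R^m$ and $x_l\in\mathbb R^M$ are independent standard Gaussian vectors.

**Lemma A.6.** *Fix $R$, and suppose that $m\to\infty$ and $\beta=o(\beta_k)$. For all large $m$ there is a random matrix $Z$, independent of the decoys, such that $Z+S_1+\dots+S_R$ has the same joint moments as $G$ up to order $2K+1$.*

*Proof.* It suffices to prove the claim along a further subsequence of any given subsequence. So assume $m/M\to y_0\in[0,1]$. Put $\bar\beta=\beta\vee1$, which is still $o(\beta_k)$.

*Step 1: a negative number of decoys.* For a polynomial $f$, let $\mathcal Tf(z)=\mathbb Ef(z+S_1)$. The operator $\mathcal T-1$ lowers degrees. Hence $\mathcal T^\ell=\sum_i\binom\ell i(\mathcal T-1)^i$ is defined for every integer $\ell$, and
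$$\mathcal L_\ell f:=\mathbb E\,\mathcal T^\ell f(G)$$
is a polynomial in $\ell$ of degree at most $\deg f$. It is enough to arrange that $\mathbb Ef(Z)=\mathcal L_{-R}f$ whenever $\deg f\le2K+1$, because this can then be applied to $\mathcal T^Rf$.

The functional $\mathcal L_\ell$ is invariant under left and right orthogonal transformations, and the law of $Z$ will be too. So we need only check invariant polynomials. Put
$$W(z)=\frac{zz^\top-M\,\mathrm{Id}}{\sqrt{mM}},\qquad\pi_j(z)=\operatorname{tr}W(z)^j,\qquad c_j(\ell)=\mathcal L_\ell\pi_j.$$
The invariant polynomials of degree at most $2K+1$ are spanned by the products $\prod_j\pi_j^{\nu_j}$ with $\sum_jj\nu_j\le K$. Each such product has at most one factor with $j>K_0$.

*Step 2: estimates for real decoys.* Fix an integer $\ell\ge0$. Let $S=S_1+\dots+S_\ell$, $H=G+S$ and $\delta_j=\pi_j(H)-\pi_j(G)$. In this step, all bounds hold in every fixed $L^s$ norm. We claim that
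$$|\pi_j(G)-c_j(0)|\lesssim1,\qquad|\delta_j|\lesssim\bar\beta^j,\qquad|\delta_j-\mathbb E\delta_j|\lesssim\bar\beta^j/\sqrt m.\tag{4}$$

We have $\|W(G)\|\lesssim1$ and $\|Gx_l\|\lesssim\sqrt{mM}$. So $W(H)-W(G)$ has bounded rank and norm $\lesssim\bar\beta$. Hence $W(H)^i-W(G)^i$ has bounded rank and norm $\lesssim\bar\beta^i$. This proves the second bound.

Next, $\nabla\pi_j(z)=2jW(z)^{j-1}z/\sqrt{mM}$, whose Frobenius norm at $G$ is $\lesssim1$. Up to the factor $2j/\sqrt{mM}$, the gradients of $\delta_j$ in $G$, $u_l$ and $x_l$ are
$$\{W(H)^{j-1}-W(G)^{j-1}\}G+W(H)^{j-1}S,\qquad\sigma W(H)^{j-1}Hx_l,\qquad\sigma H^\top W(H)^{j-1}u_l.$$
The full gradient therefore has norm
$$\lesssim\bar\beta^{j-1}\big(m^{-1/2}+\sigma+\sigma^2\sqrt M\big)\lesssim\bar\beta^j/\sqrt m.$$
The Gaussian Poincaré inequality and hypercontractivity give the first and third bounds in (4).

*Step 3: extrapolation.* Let $\zeta_\ell=(\pi_j-c_j(\ell))_{j\le K_0}$. Note that $\bar\beta^{K_0}=o(\sqrt m)$. By (4), for every multi-index $|\nu|\le K$, every $j\le K$ and every fixed integer $\ell\ge0$,
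$$\mathcal L_\ell\zeta_\ell^\nu=\mathbb E\zeta_0(G)^\nu+o(1),\qquad\mathcal L_\ell\{(\pi_j-c_j(0))\zeta_\ell^\nu\}=O(\bar\beta^j).\tag{5}$$
Both left sides are polynomials in $\ell$ of bounded degree. By Lagrange interpolation, (5) also holds at $\ell=-R$.

*Step 4: a law for the power sums.* By (4), along a subsequence $\zeta_0(G)$ converges, with all moments, to a law $\omega_0$. We check that $\int F^2d\omega_0>0$ for every nonzero polynomial $F$.

Let $F_\nu z^\nu$ be a term of $F$ with the largest weight $w=\sum_jj\nu_j$. Consider the monomials in $G$ formed by vertex-disjoint cycles, with $\nu_j$ cycles of length $2j$, where a cycle of length two is a doubled edge. There are $\gtrsim(mM)^w$ of them. They have top degree in $F(\zeta_0(G))$. They arise from no other term of $F$, because a cycle cannot be split into shorter closed walks. Each has a coefficient of size at least $|F_\nu|(mM)^{-w/2}$. The Hermite expansion now gives $\mathbb EF(\zeta_0(G))^2\gtrsim F_\nu^2$.

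By Tchakaloff's theorem (Bayer and Teichmann, 2006), some finitely supported law $\omega$ has the same moments as $\omega_0$ up to degree $2K$. The Gram matrix under $\omega$ of the monomials of degree at most $K$ is therefore nonsingular. So there are polynomials $g_0$ and $g_j$, $K_0<j\le K$, of degree at most $K$ such that, for all $|\nu|\le K$,
$$\int z^\nu g_0\,d\omega=\mathcal L_{-R}\zeta_{-R}^\nu,\qquad\int z^\nu g_j\,d\omega=\mathcal L_{-R}\{(\pi_j-c_j(0))\zeta_{-R}^\nu\}.$$
By (5), $g_0\to1$ and $g_j=O(\bar\beta^j)$ on the support of $\omega$. For large $m$, draw $z$ from the probability measure $g_0\omega$ and set
$$\Pi_j=c_j(-R)+z_j\quad(j\le K_0),\qquad\Pi_j=c_j(0)+\frac{g_j(z)}{g_0(z)}\quad(K_0<j\le K).$$
Every product from Step 1, evaluated at $\Pi$, has the required expectation. Also $\Pi_j-c_j(0)=O(\bar\beta^j)$ for all $j\le K$.

*Step 5: a matrix with these power sums.* For each value of $\Pi$, we need $m$ numbers $w_i\ge-\sqrt{M/m}$ with $\sum_iw_i^j=\Pi_j$ for $j\le K$. For $j\le2K_0$ we have $\Pi_j-c_j(0)=o(m)$.

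If $K$ is odd, the last power sum needs separate treatment. Put $b=\min\{m^{1/(K-1)},\sqrt{M/m}\}$. Then $v:=\Pi_K-c_K(0)=o(\beta_k^K)=o(mb)$. If $v\ne0$, set $N=\lceil|v|/b^K\rceil=o(m)$ of the numbers equal to $w=(v/N)^{1/K}\in[-b,b]$. They contribute $v$ to the last power sum. They contribute $o(m)$ to the others, since
$$N|w|^{K-1}\le|v|/b+|v|^{1-1/K}=o(m).$$

The spectral distribution of $W(G)$ converges, with its expected moments, to a law $\mu$ that has a positive density on $(\sqrt{y_0}-2,\sqrt{y_0}+2)$. This is the Marchenko–Pastur theorem for $y_0>0$, and the theorem of Bai and Yin (1988) for $y_0=0$. For either parity of $K$, the remaining numbers must therefore have prescribed empirical moments that are within $o(1)$ of those of $\mu$.

Start from the quantiles of $\mu$, raised to $-\sqrt{M/m}$ where necessary, which moves them by $o(1)$. Choose $K$ disjoint intervals $I_1,\dots,I_K\subset(0,1)$, and translate the points in $I_l$ by $s_l\in(-1,1)$. The map from $(s_l)$ to the first $K$ empirical moments converges in $C^1$. Its limiting Jacobian at zero is $(j\int_{I_l}w^{j-1}d\mu)_{j,l}$. The determinant is an integral of Vandermonde determinants of one sign, so it is nonzero. By the inverse function theorem, for large $m$ the image contains a fixed ball around the moments of $\mu$. This gives the required numbers.

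Finally, let $Z$ have squared singular values $M+\sqrt{mM}\,w_i$ and independent, uniformly distributed singular vectors. ∎

**Lemma A.7.** *Let $g$ be a continuous probability density with respect to $N(0,\mathrm{Id}_N)$, with Gaussian moments up to order $k$. Let $P_n$ have density $g(n^{-1/2}\sum_iz_i)$ with respect to $N(0,\mathrm{Id}_N)^{\otimes n}$. As $n\to\infty$, the TV distance from $P_n$ to the set of $k$-wise independent laws with $N(0,\mathrm{Id}_N)$ marginals tends to zero.*

*Proof.* Fix $\eta\in(0,1)$. Let $\chi_b$, $b\ge1$, be nonzero continuous cutoffs with compact support that increase to one. Put
$$\tilde g=\eta+(1-\eta)g\chi_b+\chi_1F_b,$$
where $F_b$ is the polynomial of degree at most $k$ that restores the moments of orders $0,\dots,k$. Then $F_b\to0$ as $b\to\infty$. For large $b$, the density $\tilde g$ is bounded, uniformly continuous, at least $\eta/2$, and within $3\eta$ of $g$ in $L^1$.

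Take a fine finite partition of $\mathbb R^N$ and an orthonormal basis $1,\varphi_1,\varphi_2,\dots$ of its step functions. Choose them so that $\varphi_1,\dots,\varphi_N$ are close in $L^2$ to the coordinate functions. Let $\zeta=n^{-1/2}\sum_i\varphi(z_i)$, and let $\zeta'$ be its first $N$ coordinates. For a fine enough partition, $\tilde g(\zeta')$ is within $\eta$ of $\tilde g(n^{-1/2}\sum_iz_i)$ in $L^1$, for all $n$.

By the central limit theorem and boundedness of moments, $\mathbb E\{(\tilde g(\zeta')-1)F(\zeta)\}\to0$ for every polynomial $F$ of degree at most $k$. As before, add a fixed cutoff times a polynomial in $\zeta$ to make all these expectations exactly zero. The relevant Gram matrix has a nonsingular limit, so the correction tends to zero uniformly. For large $n$ the result is a probability density.

This density is symmetric in $z_1,\dots,z_n$ and depends only on their cells. The symmetrization of any function of $k$ cells is a polynomial of degree at most $k$ in the cell counts, and hence in $\zeta$. So all the $k$-fold marginals are exactly Gaussian. ∎

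**Proof of Theorem 5.7.** Let $\Phi$ be a $p\times q$ matrix of zeros and ones whose columns have disjoint supports of size $\lfloor p/q\rfloor$. Take
$$y_t(s_i)=\Phi(bx_t+e_{it}),\qquad b=\sqrt{\theta/q}\,u,\qquad\theta=\frac{p^{1-\gamma}}{\lfloor p/q\rfloor},$$
where $e_{it}$ has reference law $N(0,\mathrm{Id}_q)$ and $u$ has prior $N(0,\mathrm{Id}_q)$. Then $\Sigma_i=\Phi\Phi^\top$ satisfies Assumption 5.2. The loading $B=\Phi b$ satisfies Assumption 5.3 with prior probability tending to one.

With independent nuggets, the normalized sum over stations is sufficient and follows a spiked covariance model with spike $n\|b\|^2$. In general, the signal in this sum is distributed as a decoy of strength
$$\beta=n\theta\sqrt{T/q}\asymp n\sqrt{qT}\,p^{-\gamma}.$$
Passing to subsequences, either $nTp^{-\gamma}\to0$ or $\beta=o(\beta_k)$.

In the first case, use independent nuggets and reveal the factors. The posterior of $u$ is Gaussian, with covariance at most $\mathrm{Id}_q$. Its mean has expected squared norm at most $n\theta T=o(q)$. Every estimator therefore has $\mathbb E\|P_B\hat u\|^2=o(1)$. This proves both parts in the first case.

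In the second case, let $\bar E=Z+S_1+\dots+S_R$ be given by Lemma A.6. Give station $i$ the record
$$(e_{i1},\dots,e_{iT})=n^{-1/2}\bar E+G_i-n^{-1}\sum_jG_j,\tag{6}$$
where the $G_i$ are independent standard Gaussian matrices, independent of $\bar E$. If $\bar E$ were standard Gaussian, (6) would have the reference law. Since (6) is linear in $\bar E$, it satisfies (W$_k$). It is also the sum of $R$ independent copies of the signal and an independent remainder. Lemma A.1, with $R$ arbitrary, proves (i).

For (ii), put $\beta^*=\lceil\beta\rceil$ and apply Lemma A.6 at strength $2\beta^*$. Replace $\bar E$ by $(\bar E+G)/\sqrt2$, which has a continuous density and contains decoys of strength $\beta^*$. By Lemma A.7, for large $n$ the law of (6) is within $1/m$ of a law satisfying (I$_k$).

For given $(q,T,k)$, let $n_0$ be the largest such requirement on $n$ over the finitely many integers $\beta^*,R\le m$ for which $Z$ exists. Finally, multiply all records by $\sqrt{\beta/\beta^*}$ and add independent $N(0,1-\beta/\beta^*)$ noise to every entry. This preserves (I$_k$), does not increase the TV distance, and returns the decoys to strength $\beta$. Lemma A.1 completes the proof. ∎
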